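\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Greedy convex minimization over powers]{No Uniform Algebraic Rate for Greedy Convex Minimization over the Dictionary of Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bern\'a and Falc\'o stated the rate $O(m^{-1})$ for the greedy minimization of an elliptic energy over a radial dictionary. One of their examples is the dictionary of powers $t^\beta$, $0\le\beta\le2$, in $L^2(0,1)$. We prove that, for this fixed dictionary, no positive exponent is valid for all energies, whatever the minimizer, unless the minimizer belongs to the dictionary. Given $\eps>0$ and a function $u^*$ that is not a multiple of one of these powers, such as $t-t^2$, we construct a strongly convex energy with Lipschitz derivative and minimizer $u^*$ whose only greedy sequence has energy error at least $cm^{-\eps}$ for all $m$. The same holds for decaying exponentials with rates in a compact interval, and for a logistic neuron with fixed weight and bounded bias. The energy is $C^\infty$ away from $u^*$. For $u^*$ in the span of the dictionary and small $\eps$, it cannot be $C^2$ near $u^*$, and it cannot be independent of $\eps$.
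\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Several numerical methods build the solution of a variational problem one term at a time and never revise the terms already computed. Matching pursuit and the progressive Proper Generalized Decomposition \cite{CEL,FN} are of this kind. Bern\'a and Falc\'o \cite{BF} proposed a common framework for them. The problem is
\begin{equation}\label{eq:main}
\min_{u\in\X}\E(u),
\end{equation}
where $\E$ is a smooth elliptic functional, and the terms are taken from a cone $\D\subset\X$ with dense span. The solution $u^*$ is approximated by the following greedy algorithm:
\begin{enumerate}
\item $u_0=0$;
\item for $m\ge0$, $u_{m+1}$ is a minimizer of $\E$ over $u_m+\D$.
\end{enumerate}

Our model problem is the example of \cite[Section 3.3]{BF},
\begin{equation}\label{eq:alfa}
\X=L^2(0,1),\qquad \D=\{c\,t^\beta:\ c\in\R,\ 0\le\beta\le2\},
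\end{equation}
which comes from an algorithm for image restoration \cite{CFR}. This dictionary looks very favourable. It is generated by a compact analytic curve, and its normalized elements can be approximated exponentially well by finite-dimensional subspaces. Compactness of this kind is known to accelerate the orthogonal greedy algorithm \cite{SX,LS}.

Theorem 4.3 of \cite{BF} states that $\E(u_m)-\E(u^*)=O(m^{-1})$ for every such energy and dictionary. This cannot hold without further hypotheses, as an orthonormal basis and a target with slowly decaying coefficients already show. (The proof uses $\mu\langle\E'(u_m),w\rangle\le\mu\|\E'(u_m)\|$, where $\|w\|=1$, for a negative $\mu$.) Berasategui, Bern\'a and Falc\'o \cite{BBF} later obtained rates when the unit vectors of $\D$ form a norming set. That condition excludes \eqref{eq:alfa}, since a compact subset of an infinite-dimensional space is never norming. The natural question is what rate remains for \eqref{eq:alfa} when $u^*$ is sparse.

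For quadratic energies there is always a fixed power. If $u^*\in\spn\D$, the energy error is $O(m^{-1/3})$ by DeVore and Temlyakov \cite{DT}, and $O(m^{-2\alpha_0})$ with $\alpha_0=0.182\ldots$ by Sil'nichenko \cite{Sil}. Following \cite{LT,Liv}, Klusowski and Siegel \cite{KS} proved that $\alpha_0$ is sharp. These are the closest lower bounds that we know. In them, the dictionary and the target are constructed together, with a new atom for each step. For non-quadratic energies and $u^*\in\spn\D$, the rate $O(m^{-1})$ is available for algorithms that re-optimize or rescale the earlier terms \cite{Tem,GP}.

Here the dictionary and the minimizer are both prescribed, and only the energy may be chosen. We have three objectives.
\begin{enumerate}
\item[(O1)] We record what is true for $u^*\in\spn\D$. Each strongly convex energy with Lipschitz derivative has some algebraic rate, and the rate is $O(m^{-1/6})$ if the energy is $C^2$ near $u^*$.
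\item[(O2)] We reduce \eqref{eq:alfa}, and two other classical one-parameter dictionaries, to one trigonometric model.
\item[(O3)] We prove the main result, Theorem~\ref{th:main}. For each of these dictionaries, \emph{every} $u^*\notin\D$ and every $\eps>0$, there is a strongly convex energy with Lipschitz derivative and minimizer $u^*$ whose only greedy sequence satisfies
$$
\E(u_m)-\E(u^*)\ge c\,m^{-\eps}\qquad(m\ge1).
$$
\end{enumerate}
A minimizer in $\D$ is found in one step. Thus (O3) determines exactly the minimizers for which the conclusion of \cite[Theorem 4.3]{BF} holds on \eqref{eq:alfa}, with the exponent $1$ or with any positive exponent independent of the energy: they are the elements of $\D$.

Near the iterates, apart from an initial phase and thin transition zones, our energy is built from just two quadratic forms, which differ by a form of rank one. Each of them alone gives the rate $m^{-2\alpha_0}$ on sparse targets. We prove an uncertainty principle saying that a residual on which one form makes steady progress has a component that is much harder for the other. Alternating the forms at suitable energy levels multiplies the delays. The energy is defined on smaller and smaller sublevel sets as the algorithm runs, in the spirit of the resisting oracles of Nemirovski and Yudin \cite{NY}.

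Section~\ref{sec:prelim} contains the definitions, some general estimates and (O1). Section~\ref{sec:dict} deals with (O2) and Section~\ref{sec:slow} with (O3). We make some final remarks in Section~\ref{sec:concl}, and two propositions used in Section~\ref{sec:slow} are proved in Appendix~\ref{app}.

\section{Preliminary definitions and results}\label{sec:prelim}

Throughout, $\X$ is a real separable Hilbert space.

\begin{defn}
A Fr\'echet differentiable functional $\E:\X\to\R$ is \emph{admissible} if there are $L\ge\alpha>0$ such that, for all $u,v\in\X$,
\begin{itemize}
\item[(A)] $\|\E'(u)-\E'(v)\|\le L\|u-v\|$,
\item[(B)] $\langle\E'(u)-\E'(v),u-v\rangle\ge\alpha\|u-v\|^2$.
\end{itemize}
We write $\kappa=L/\alpha$.
\end{defn}

These conditions imply assumptions (A) and (B) of \cite{BF}. They give a unique solution of \eqref{eq:main} and the inequalities
\begin{equation}\label{eq:taylor}
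\frac\alpha2\|u-v\|^2\le\E(u)-\E(v)-\langle\E'(v),u-v\rangle\le\frac L2\|u-v\|^2 .
\end{equation}

\begin{defn}
A \emph{dictionary} is a cone $\D=\{cg:c\in\R,\ g\in\mathcal K\}$ with dense span, where $\mathcal K\subset\X\setminus\{0\}$ is compact. A finite or infinite sequence $(x_m)_{m\ge0}$ is \emph{greedy} for a functional $F$ if each $x_{m+1}$ minimizes $F$ over $x_m+\D$.
\end{defn}

The intersection of $\D$ with a closed ball is compact, so a greedy sequence for an admissible functional can always be continued. We usually work with the errors $x_m=u_m-u^*$. They start at $x_0=-u^*$ and are greedy for $F(x)=\E(u^*+x)-\E(u^*)$, whose minimum is $F(0)=0$. We put
$$
e_m=F(x_m),\qquad d_m=e_m-e_{m+1},\qquad z_m=x_{m+1}-x_m,\qquad \delta_m=\sqrt{d_m/e_m},
$$
the last quantity being defined when $x_m\ne0$. Part (b) of the next lemma adapts the convergence argument of Jones \cite{Jones}.

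\begin{lem}\label{lem:basic}
Let $F$ be admissible with minimum $F(0)=0$, let $(x_m)$ be an infinite greedy sequence for $F$, and let $l\le m$.
\begin{enumerate}
\item[(a)] We have $\frac\alpha2\|z_m\|^2\le d_m$, and $|\langle F'(x_m),g\rangle|\le\sqrt{2Ld_m}\,\|g\|$ for all $g\in\D$. In particular, $d_m>0$ if $x_m\neq0$.
\item[(b)] We have $\|x_m-x_l\|^2\le24\alpha^{-1}\sqrt\kappa\,(e_l-e_m)$, and $x_m\to0$.
\item[(c)] We have $e_l-e_m\le4\kappa(m-l)d_l$.
\item[(d)] If $x_l\ne0$ and $\delta_l<1$, then $d_m\le6\sqrt\kappa\,e_l/\log(1/\delta_l)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{(a)} Since $\D$ is a union of lines through $0$, we have $\langle F'(x_{m+1}),z_m\rangle=0$, and \eqref{eq:taylor} gives the first inequality. For the second, minimize the right-hand side of $e_{m+1}\le e_m+c\langle F'(x_m),g\rangle+\frac L2c^2\|g\|^2$ over $c$. If $d_m=0$, then $F'(x_m)\perp\D$, so $x_m=0$. Together, the two inequalities give
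\begin{equation}\label{eq:cross}
|\langle F'(x_j),z_k\rangle|\le2\sqrt{\kappa\, d_jd_k}\qquad\text{for all }j,k.
\end{equation}

\textbf{(b)} For $l<m$, choose $j\in[l,m)$ with $d_j$ minimal. For $i\in\{l,m\}$, \eqref{eq:taylor} and \eqref{eq:cross} give
$$
\frac\alpha2\|x_i-x_j\|^2\le e_i-e_j+2\sqrt\kappa\sum_{k=l}^{m-1}d_k\le3\sqrt\kappa\,(e_l-e_m).
$$
This proves the estimate. Hence $(x_m)$ is a Cauchy sequence. By (a), $F'$ vanishes at its limit.

\textbf{(c)} By convexity, \eqref{eq:cross} and the Cauchy--Schwarz inequality,
$$
e_l-e_m\le\langle F'(x_l),x_l-x_m\rangle\le2\sqrt{\kappa\, d_l(m-l)(e_l-e_m)}.
$$

\textbf{(d)} Put $\delta=\delta_l$ and $a_k=\sqrt{d_k/e_l}$ for $k\ge l$. Then $a_l=\delta$ and
$$
\int_\delta^{\sqrt\delta}\Big(t\sum_{k:\,a_k>t}a_k\Big)\frac{dt}t\le\sum_{k\ge l}a_k^2\le1 .
$$
So there is $t\in[\delta,\sqrt\delta]$ with $t\sum_{a_k>t}a_k\le2/\log(1/\delta)$. Let $j$ be the last index in $[l,m]$ with $a_j\le t$. By convexity and \eqref{eq:cross},
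$$
d_m\le e_j-e_{m+1}\le2\sqrt\kappa\,e_l\,a_j\sum_{k=j}^ma_k\le2\sqrt\kappa\,e_l\Big(\delta+\frac2{\log(1/\delta)}\Big).
$$
Finally, $\delta\le1/\log(1/\delta)$.
\end{proof}

The next result settles (O1). Its proof is the argument of DeVore and Temlyakov \cite{DT}, and we do not optimize the exponents.

\begin{prop}\label{prop:upper}
Let $\E$ be admissible with minimizer $u^*\in\spn\D$, and let $(u_m)$ be a greedy sequence starting at $0$.
\begin{enumerate}
\item[(a)] We have $\E(u_m)-\E(u^*)=O(m^{-1/(1+4\sqrt\kappa)})$.
\item[(b)] If $\E$ is $C^2$ in a neighbourhood of $u^*$, then $\E(u_m)-\E(u^*)=O(m^{-1/6})$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{(a)} We may assume $x_m\neq0$ for all $m$. Write $x_0$ as a finite sum of elements of $\D$, let $B_0$ be the sum of their norms, and put $B_{m+1}=B_m+\|z_m\|$. By Lemma~\ref{lem:basic}(a), $e_m\le\langle F'(x_m),x_m\rangle\le\sqrt{2Ld_m}\,B_m$, and hence
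$$
\frac{B_{m+1}}{B_m}\le1+2\sqrt\kappa\,\frac{d_m}{e_m}\le\Big(\frac{e_m}{e_{m+1}}\Big)^{2\sqrt\kappa}.
$$
Thus $B_m\le B_0(e_0/e_m)^{2\sqrt\kappa}$ and $d_m\ge e_m^2/(2LB_m^2)\ge ce_m^{1+a}$, where $a=1+4\sqrt\kappa$ and $c>0$. It follows that $e_{m+1}^{-a}-e_m^{-a}\ge ac$, which proves (a).

\textbf{(b)} Use the equivalent inner product defined by $F''(0)$. On a small ball around $0$, (A) and (B) then hold with $\kappa=25/16$. The proof of Lemma~\ref{lem:basic}(a) involves only points of norm $O(\|x_m\|)$, and $x_m\to0$. So the proof of (a) applies with this $\kappa$ from some index on.
\end{proof}

\section{One-parameter dictionaries and a trigonometric model}\label{sec:dict}

\begin{defn}
Dictionaries $\D\subset\X$ and $\widetilde\D\subset\widetilde\X$ are \emph{isomorphic} if $T\D=\widetilde\D$ for some bounded invertible linear map $T:\X\to\widetilde\X$.
\end{defn}

In that case, $F$ is admissible on $\widetilde\X$ if and only if $F\circ T$ is admissible on $\X$, and $T$ puts their greedy sequences in bijection. So we may replace a dictionary by any isomorphic one.

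For $0<q<1$, we define in the real space $\ell_2$
$$
g_\theta=(q^k\cos k\theta)_{k\ge0},\qquad\D_q=\{cg_\theta:\ c\in\R,\ 0\le\theta\le\pi\}.
$$
We identify $x\in\ell_2$ with the function $x(\zeta)=\sum_kx_k\zeta^k$ in $H^2_\R$, the Hardy space of the unit disc $\mathbb D$ with real coefficients. Then
\begin{equation}\label{eq:eval}
\langle x,g_\theta\rangle=\re x(qe^{i\theta}),\qquad1\le\|g_\theta\|^2\le(1-q^2)^{-1}.
\end{equation}
The span of $\D_q$ is dense, by the uniqueness of cosine series.

\subsection{Powers}\label{ex:powers}
Let $-\frac12<\beta_0<\beta_1$. The example \eqref{eq:alfa} is the case $\beta_0=0$, $\beta_1=2$.

\begin{prop}\label{prop:model}
The cone $\{ct^\beta:c\in\R,\ \beta_0\le\beta\le\beta_1\}$ is a dictionary in $L^2(0,1)$, isomorphic to $\D_q$ for some $q$.
\end{prop}

\begin{proof}
A function orthogonal to these powers is orthogonal to all $t^\beta$ with $\beta>-\frac12$, by analyticity in $\beta$. So the span is dense. Put $a^2=(\beta_0+\frac12)(\beta_1+\frac12)$ with $a>0$, and write $\beta+\frac12=a\frac{1+w}{1-w}$. Then $w$ runs through a segment $I=[-w_0,w_0]\subset(-1,1)$, and
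$$
\langle t^\beta,t^{\beta'}\rangle=\frac1{\beta+\beta'+1}=\frac{(1-w)(1-w')}{2a(1-ww')}.
$$
The Szeg\H{o} kernels $k_w(\zeta)=(1-w\zeta)^{-1}$, $w\in I$, also have dense span. Hence $t^\beta\mapsto(2a)^{-1/2}(1-w)k_w$ extends to an isometry of $L^2(0,1)$ onto $H^2_\R$.

For a suitable $q$ there is a conformal map $Z$ of $\{q<|\zeta|<1\}$ onto $\mathbb D\setminus I$ that extends to an analytic diffeomorphism of the unit circle $\T$, with $Z(1)=1$. By uniqueness, $Z(\bar\zeta)=\overline{Z(\zeta)}$. Thus $Z$ maps the upper half of the annulus onto the upper half of the disc. By Carath\'eodory's theorem, $\theta\mapsto Z(qe^{i\theta})=Z(qe^{-i\theta})$ is a homeomorphism of $[0,\pi]$ onto $I$. By reflection, $Z$ extends holomorphically to $q^2<|\zeta|<1$, with $Z(q^2/\zeta)=Z(\zeta)$. Therefore each $f\in H^2_\R$ has an expansion
\begin{equation}\label{eq:laurent}
f(Z(\zeta))=\sum_{k\ge0}\frac{y_k}2\big(\zeta^k+q^{2k}\zeta^{-k}\big),\qquad y_k\in\R.
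\end{equation}
Put $Sf=(y_k)$. For polynomials $f$, the norms $\|f\|_{H^2}$, $\|f\circ Z\|_{L^2(\T)}$ and $\|Sf\|_{\ell_2}$ are equivalent. By density, $S:H^2_\R\to\ell_2$ is bounded and bounded below.

Let $(y_k)$ be finitely supported and let $Y$ be the right-hand side of \eqref{eq:laurent}. Since $Y(qe^{i\theta})=Y(qe^{-i\theta})$, the bounded function $Y\circ Z^{-1}$ extends continuously across $I$. It is holomorphic in $\mathbb D$ by Morera's theorem. So $S$ has dense range and is invertible. Finally, $\langle Sf,g_\theta\rangle=f(Z(qe^{i\theta}))$ by \eqref{eq:laurent}, that is, $S^*g_\theta=k_{Z(qe^{i\theta})}$.
\end{proof}

\subsection{Decaying exponentials}\label{ex:exp}
Let $0<\mu_0<\mu_1$ and consider
$$
\{ce^{-\mu r}:\ c\in\R,\ \mu_0\le\mu\le\mu_1\}\subset L^2(0,\infty).
$$
The unitary map $u\mapsto e^{-r/2}u(e^{-r})$ sends $t^\beta$ to $e^{-(\beta+1/2)r}$. So this dictionary is also isomorphic to some $\D_q$.

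\subsection{A logistic neuron with bounded bias}\label{ex:neuron}
Let $a_0<a_1$ and consider
$$
\{c\,(1+e^{-(t+a)})^{-1}:\ c\in\R,\ a_0\le a\le a_1\}\subset L^2(0,1).
$$
The substitution $y=e^{-t}$ is an isomorphism onto $L^2(e^{-1},1)$, and it turns the atoms into multiples of $(y+e^a)^{-1}$. Next substitute $y=(1+e^{-1}r^2)/(1+r^2)$ and multiply by $|dy/dr|^{1/2}$. This unitary map onto $L^2(0,\infty)$ turns them into multiples of $f(\mu r)$, where
$$
f(r)=\frac{\sqrt r}{1+r^2},\qquad\mu^2=\frac{e^{-1}+e^a}{1+e^a}.
$$
On the line $\frac12+i\xi$, the Mellin transform of $f$ is $\pi/(2\cosh(\pi\xi/2))$. That of $e^{-r}$ is $\Gamma(\frac12+i\xi)$, whose modulus is $(\pi/\cosh\pi\xi)^{1/2}$. The quotient is bounded above and below in modulus. The corresponding Mellin multiplier is an isomorphism of the real space $L^2(0,\infty)$ that sends $f(\mu r)$ to $e^{-\mu r}$ for all $\mu>0$. Hence this dictionary, too, is isomorphic to some $\D_q$.

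\section{Slow greedy sequences}\label{sec:slow}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\D\subset\X$ be isomorphic to $\D_q$ for some $0<q<1$; for instance, let $\D$ be \eqref{eq:alfa} or any dictionary of Sections~\ref{ex:powers}--\ref{ex:neuron}. Let $u^*\in\X\setminus\D$ and $\eps>0$. Then there is an admissible functional $\E$ with minimizer $u^*$, of class $C^\infty$ on $\X\setminus\{u^*\}$, that has exactly one infinite greedy sequence $(u_m)$ with $u_0=0$. For some $c>0$, this sequence satisfies
$$
\E(u_m)-\E(u^*)\ge c\,m^{-\eps}\quad\text{and}\quad\|u_m-u^*\|^2\ge c\,m^{-\eps}\qquad\text{for all }m\ge1 .
$$
\end{theorem}

From now on $\X=\ell_2$, $\D=\D_q$ and $0<\eps\le1$, and all constants may depend on $q$. For a parameter $N\ge1$ and $s\in\{0,1\}$, put
$$
\omega=\frac2{q+q^{-1}}\in(0,1),\qquad W_s(\theta)=e^{sN\cos\theta},\qquad[p]_s=\max_\theta\frac{|\langle p,g_\theta\rangle|}{W_s(\theta)} .
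$$

The proof needs two propositions. The first is the uncertainty principle mentioned in the introduction. One may think of $W_s(\theta)$ as the price of the atom $g_\theta$. The hypotheses say that a fixed part of $p$ can be removed at a cost of order $1/\lambda$, and not more cheaply. The conclusion says that, at the other prices, some part of $p$ is exponentially more expensive.

\begin{prop}\label{prop:key}
Let $M\ge1$ and $\gamma>0$. For every sufficiently large $N$ there is $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and $s\in\{0,1\}$, and suppose that $p\in\ell_2$ and a finite sum $v=\sum_jc_jg_{\theta_j}$ satisfy
$$
\|p\|\le2,\quad\|v\|\le2,\quad\langle p,v\rangle\ge\frac14,\quad[p]_s\le\lambda,\quad\sum_j|c_j|W_s(\theta_j)\le\frac M\lambda .
$$
Then there is $h\in\ell_2$ such that
$$
\|h\|\le2,\qquad\langle p,h\rangle\ge e^{-\gamma N},\qquad[h]_{1-s}\le e^{-\omega N/2}\lambda .
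$$
\end{prop}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The second proposition steers an arbitrary starting point outside $\D$ to a point where the greedy step is small.

\begin{prop}\label{prop:entry}
Let $x_0\in\ell_2\setminus\D$ and $\delta_*>0$. There are $R>0$ and a $C^\infty$ functional $G$, with bounded Hessian $G''\ge\frac12$ and with $G(x)=\frac12\|x\|^2$ for $\|x\|\le R$, such that some greedy sequence for $G$ starting at $x_0$ has an index $l$ with $0<\|x_l\|<R$ and $\delta_l\le\delta_*$.
\end{prop}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{A family of energies}
We fix the parameters in the order $\gamma,M,N,\eta,\tau,\delta_*$. Put
$$
C_1=\big(1+(1-q^2)^{-1}\big)^{1/2},\qquad\Lambda_1=2^{1/\eps},\qquad\gamma=\frac{\eps\omega}8,\qquad M=2C_1\Lambda_1 .
$$
Fix $N$ and $\lambda_0$ as in Proposition~\ref{prop:key}, with $e^{\gamma N}\ge8C_1$, and put
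$$
\nu=e^{-\gamma N},\qquad\Lambda_2=e^{\omega N/4}.
$$
The cosine coefficients of $e^{N\cos\theta}$ decay faster than any geometric sequence. So there is $b\in\ell_2$ with $\langle b,g_\theta\rangle=e^{N(1+\cos\theta)}$ for all $\theta$. Our two quadratic forms are
$$
Q_s(x)=\frac12\|x\|^2+\frac s2\langle b,x\rangle^2,\qquad s\in\{0,1\}.
$$
By \eqref{eq:eval},
\begin{equation}\label{eq:price}
e^{sN}W_s(\theta)\le\sqrt{2Q_s(g_\theta)}\le C_1e^{sN}W_s(\theta).
\end{equation}
Put $\alpha=\frac12$, $L=\|b\|^2+2$ and $\kappa=2L$, and fix $\eta\in(0,\frac1{100})$ such that
\begin{equation}\label{eq:eta}
192\sqrt\kappa\,\eta\le(\nu/8)^2 .
\end{equation}

A \emph{profile} is a $C^\infty$ function $\sigma:(0,\infty)\to[0,1]$ with $|r\sigma'(r)|+|r^2\sigma''(r)|\le C_2\eta^{-2}$. Here $C_2$ is an absolute constant, large enough that a profile can pass from either of the constant values $0,1$ to the other on any interval $[(1-2\eta)\rho,(1-\eta)\rho]$.

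For $\tau>0$, let $\psi$ be an even $C^\infty$ function with $\psi(y)=y^2/2$ for $|y|\le\tau$, $0\le\psi''\le1$ and $|\psi'|\le2\tau$. We define $F_\sigma(0)=0$ and
$$
F_\sigma(x)=\frac12\|x\|^2+\sigma(\|x\|)\,\|x\|^2\,\psi\Big(\frac{\langle b,x\rangle}{\|x\|}\Big).
$$
Observe that
\begin{equation}\label{eq:agree}
F_\sigma(x)=Q_s(x)\qquad\text{if }\sigma(\|x\|)=s\text{ and }|\langle b,x\rangle|\le\tau\|x\|.
\end{equation}
The point of the next lemma is that $\alpha$ and $L$ do not depend on $\eta$. We can therefore switch between the forms as quickly as we wish.

\begin{lem}\label{lem:energy}
If $\tau$ is small enough, the following statements hold for every profile $\sigma$.
\begin{enumerate}
\item[(a)] $F_\sigma$ is admissible with constants $\alpha,L$, and it is $C^\infty$ away from $0$.
\item[(b)] $\|x\|^2\le2F_\sigma(x)\le(1+\eta)\|x\|^2$ for all $x$.
\item[(c)] $|\langle F_\sigma'(x),b\rangle|\ge\frac12|\langle b,x\rangle|$ for all $x$.
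\end{enumerate}
\end{lem}

\begin{proof}
For $x\ne0$, put $r=\|x\|$, $y(x)=\langle b,x\rangle/r$ and $S(x)=\sigma(r)r^2$. With an absolute constant $C$,
$$
|y|\le\|b\|,\quad\|y'\|\le\frac{\|b\|}r,\quad\|y''\|\le\frac{C\|b\|}{r^2},\quad\|S'\|\le\frac{Cr}{\eta^2},\quad\|S''\|\le\frac C{\eta^2}.
$$
Also $0\le\psi(y)\le2\tau\|b\|$, which gives (b). Next,
$$
F_\sigma''=\mathrm{Id}+S\psi''(y)\,y'\otimes y'+\psi(y)S''+\psi'(y)\big(S'\otimes y'+y'\otimes S'+Sy''\big).
$$
The second term lies between $0$ and $\|b\|^2$. The last two have norm $O(\tau\|b\|\eta^{-2})$. Thus $\alpha\le F_\sigma''\le L$ away from $0$ when $\tau$ is small. Finally,
$$
F_\sigma'(x)=Ax+\sigma r\psi'(y)\,b,\qquad A=1+\psi(y)(2\sigma+r\sigma')-\sigma y\psi'(y),
$$
and $|A-1|\le\frac12$ when $\tau$ is small. In particular $F'_\sigma(x)=O(\|x\|)$, so $F_\sigma$ is $C^1$ on $\ell_2$ and (a) follows. Both terms of $\langle F_\sigma'(x),b\rangle=rAy+r\sigma\psi'(y)\|b\|^2$ have the sign of $y$, which gives (c).
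\end{proof}

We fix such a $\tau$. For a greedy sequence of $F_\sigma$ we write $\rho_m=\sqrt{2e_m}$ and $z_m=c_mg_{\theta_m}$. By Lemma~\ref{lem:energy}(b), $\|x_m\|\le\rho_m\le2\|x_m\|$.

\begin{lem}\label{lem:quadratic}
There is $0<\delta_*<\min\{1,\lambda_0/C_1\}$ with the following property. Let $\sigma$ be a profile and $(x_m)$ a greedy sequence for $F_\sigma$, with $x_l\neq0$ and $\delta_l\le\delta_*$. Let $m\ge l$ satisfy $\rho_m\ge\nu\rho_l/8$. Then $\delta_m^2\le\eta$. If, moreover, $\sigma=s\in\{0,1\}$ on $(0,(1+\eta)\rho_m]$, then
\begin{gather}
\|F_\sigma'(x_m)-x_m\|\le\frac\nu8\rho_m,\qquad[F_\sigma'(x_m)]_s\le C_1e^{sN}\delta_m\rho_m,\label{eq:grad}\\
|c_m|W_s(\theta_m)\le\frac{2(\rho_m-\rho_{m+1})}{e^{sN}\delta_m}.\label{eq:cost}
\end{gather}
\end{lem}

\begin{proof}
In this proof, $o(1)$ denotes a quantity that tends to $0$ with $\delta_*$, uniformly in $\sigma$, the sequence, $l$ and $m$. Put $p=F_\sigma'(x_m)$. Lemma~\ref{lem:basic}(d) gives $\delta_m=o(1)$, which proves the first claim. By Lemma~\ref{lem:basic}(a),
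\begin{equation}\label{eq:smallcorr}
|\langle p,g\rangle|\le o(1)\|x_m\|\|g\|\qquad(g\in\D).
\end{equation}
We have $\|p\|\le L\|x_m\|$, and the fixed vector $b$ is a limit of finite sums of elements of $\D$. Hence $\langle p,b\rangle=o(1)\|x_m\|$. By Lemma~\ref{lem:energy}(c), $\langle b,x_m\rangle=o(1)\|x_m\|$.

Let $B$ be the ball with centre $x_m$ and radius $\min\{\eta,\tau/(4\|b\|)\}\|x_m\|$. For small $\delta_*$, \eqref{eq:agree} shows that $F_\sigma=Q_s$ on $B$. In particular $p=x_m+s\langle b,x_m\rangle b$, which gives the first inequality in \eqref{eq:grad}.

Suppose that $x_m+z$ minimizes one of $F_\sigma,Q_s$ over $x_m+\D$. Then $\frac14\|z\|^2\le|\langle p,z\rangle|$ by \eqref{eq:taylor}, so $x_m+z\in B$ by \eqref{eq:smallcorr}. Hence the two functionals have the same minimizers and the same minimum over $x_m+\D$. Exact minimization of $Q_s$ along lines now gives
$$
Q_s(z_m)=d_m,\qquad\langle p,g_\theta\rangle^2\le4d_mQ_s(g_\theta)\quad\text{for all }\theta .
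$$
The remaining claims follow from \eqref{eq:price}, since
$$
\delta_m\rho_m=\sqrt{2d_m}=\frac{\rho_m^2-\rho_{m+1}^2}{\delta_m\rho_m}\le\frac{2(\rho_m-\rho_{m+1})}{\delta_m}.\qedhere
$$
\end{proof}

\subsection{Switching between the two forms}

\begin{defn}
A \emph{stage} consists of a profile $\sigma$, a finite greedy sequence $x_0,\dots,x_{l+1}$ for $F_\sigma$ with $x_l\ne0$, and a number $s\in\{0,1\}$, such that
$$
\sigma=s\ \text{ on }(0,(1+\eta)\rho_l]\qquad\text{and}\qquad\lambda:=e^{sN}\delta_l\le\delta_* .
$$
We call $l$ the \emph{index} and $\lambda$ the \emph{level} of the stage.
\end{defn}

\begin{remark}\label{rem:past}
The points of a stage remain greedy, with the same energies, if $\sigma$ is replaced by a profile that agrees with it on $[(1-\eta)\rho_l,\infty)$. Indeed, on the ball $\|x\|\le(1-\eta)\rho_l$ we have
$$
F_\sigma\le(1+\eta)(1-\eta)^2e_l<(1-\eta)e_l\le e_{l+1}.
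$$
So this ball does not meet $x_k+\D$ for any $k\le l$.
\end{remark}

\begin{lem}\label{lem:stage}
Given a stage with index $l$ and level $\lambda$, there is a stage with index $l'>l$ and level $\lambda'$ such that, for some $\Lambda\in\{\Lambda_1,\Lambda_2\}$,
$$
\lambda'\le\Lambda^{-1}\lambda\qquad\text{and}\qquad\rho_{l'}\ge\Lambda^{-\eps}\rho_l .
$$
Its sequence extends the old one, and its profile agrees with the old one on $[(1-\eta)\rho_l,\infty)$. If the profile changes, then $\rho_{l'}\le(1-3\eta)\rho_l$.
\end{lem}

\begin{proof}
Continue the greedy sequence for $F_\sigma$ in any way. By Lemma~\ref{lem:basic}(b), there is a first index $k$ with $\rho_k<\rho_l/2$. If some $l'\in(l,k)$ satisfies $e^{sN}\delta_{l'}\le\lambda/\Lambda_1$, we keep $\sigma$ and $s$, and we are done because $\Lambda_1^{-\eps}=\frac12$.

Assume therefore that $e^{sN}\delta_m>\lambda/\Lambda_1$ for $l\le m<k$. Put
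$$
p=\frac{F_\sigma'(x_l)}{\rho_l},\qquad v=\frac{x_l-x_k}{\rho_l}=-\sum_{m=l}^{k-1}\frac{c_m}{\rho_l}\,g_{\theta_m}.
$$
Then $\|v\|\le2$, and $\langle p,v\rangle\ge(e_l-e_k)/\rho_l^2\ge\frac38$ by convexity. By \eqref{eq:grad} and \eqref{eq:cost},
$$
\|p\|\le2,\qquad[p]_s\le C_1\lambda,\qquad\sum_{m=l}^{k-1}\frac{|c_m|}{\rho_l}W_s(\theta_m)\le\frac{2\Lambda_1}\lambda=\frac M{C_1\lambda}.
$$
Proposition~\ref{prop:key}, with $C_1\lambda$ in place of $\lambda$, provides $h$ such that
\begin{equation}\label{eq:cert}
\|h\|\le2,\qquad\langle p,h\rangle\ge\nu,\qquad[h]_{1-s}\le C_1e^{-\omega N/2}\lambda .
\end{equation}

Now take a profile $\widetilde\sigma$ that equals $\sigma$ on $[(1-\eta)\rho_l,\infty)$ and $1-s$ on $(0,(1-2\eta)\rho_l]$. By Remark~\ref{rem:past}, the points $x_0,\dots,x_{l+1}$ are greedy for $F_{\widetilde\sigma}$. Discard the later points and continue greedily for $F_{\widetilde\sigma}$. From here on, the notation refers to the new sequence.

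Let $i$ be the first index with $\rho_i\le(1-3\eta)\rho_l$. By Lemma~\ref{lem:quadratic}, $\delta_{i-1}^2\le\eta$, so $\rho_i\ge(1-4\eta)\rho_l$ and $e_l-e_i\le4\eta\rho_l^2$. Lemma~\ref{lem:basic}(b) and \eqref{eq:eta} give $\|x_i-x_l\|\le\nu\rho_l/8$. Also $\|x_l-\rho_lp\|\le\nu\rho_l/8$ by \eqref{eq:grad}. Hence $\langle x_i,h\rangle\ge\nu\rho_l/2$.

Let $j$ be the first index with $\rho_j<\nu\rho_l/8$. Then $j>i$ and $\langle x_j,h\rangle\le\nu\rho_l/4$. For $i\le m<j$ we have $(1+\eta)\rho_m\le(1-2\eta)\rho_l$, so \eqref{eq:cost} holds with $1-s$ in place of $s$. Choose $l'\in[i,j)$ with $\delta_{l'}$ minimal, and put $\lambda'=e^{(1-s)N}\delta_{l'}$. By \eqref{eq:cert} and \eqref{eq:cost},
$$
\frac{\nu\rho_l}4\le\langle x_i-x_j,h\rangle\le[h]_{1-s}\sum_{m=i}^{j-1}|c_m|W_{1-s}(\theta_m)\le C_1e^{-\omega N/2}\lambda\,\frac{2\rho_l}{\lambda'} .
$$
Since $8C_1\le e^{\gamma N}$ and $2\gamma=\eps\omega/4\le\omega/4$, we obtain
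$$
\lambda'\le e^{2\gamma N-\omega N/2}\lambda\le\Lambda_2^{-1}\lambda,\qquad\rho_{l'}\ge\frac\nu8\rho_l\ge e^{-2\gamma N}\rho_l=\Lambda_2^{-\eps}\rho_l .
$$
The new stage consists of $\widetilde\sigma$, the points $x_0,\dots,x_{l'+1}$ and the number $1-s$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:main}}
Apply Proposition~\ref{prop:entry} to the starting point $-u^*$, with $\delta_*$ from Lemma~\ref{lem:quadratic}. We obtain $G$, $R$ and a finite greedy sequence for $G$ that leads from $-u^*$ to a point $y$ with $0<\|y\|<R$. Both $G$ and $\frac12\|\cdot\|^2$ are at least $R^2/2$ outside the ball of radius $R$, so they have the same greedy steps from $y$. Hence $\sigma\equiv0$, $s=0$, $x_0=y$ and one greedy step form a stage with index $0$.

\emph{Step 1: a slow sequence starting at $y$.} Iterating Lemma~\ref{lem:stage}, we obtain stages with indices $0=l_0<l_1<\cdots$. Either the profile changes only finitely often, or $\rho_{l_n}\to0$. In both cases the sequence of profiles is eventually constant on each half-line $[r,\infty)$ with $r>0$, so it converges to a profile $\sigma$. This profile vanishes on $[\|y\|,\infty)$. By Remark~\ref{rem:past}, the resulting infinite sequence $(x_m)$ is greedy for $F_\sigma$. Moreover, there are numbers $P_n$ with $P_0=1$ and $P_{n+1}/P_n\in\{\Lambda_1,\Lambda_2\}$ such that
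$$
\delta_{l_n}\le P_n^{-1},\qquad e_{l_n}\ge e_0P_n^{-2\eps}.
$$
Given $m\ge1$, let $n$ be the least integer with $P_n^2\ge8\kappa m$. Then $e_m\ge e_{l_n}/2$. This follows from monotonicity if $m\le l_n$, and from Lemma~\ref{lem:basic}(c) if $m>l_n$. Since $P_n^2\le8\kappa m\max\{\Lambda_1,\Lambda_2\}^2$, we conclude that $e_m\ge cm^{-\eps}$ for some $c>0$.

\emph{Step 2: gluing.} The functionals $G$ and $F_\sigma$ agree for $\|y\|\le\|x\|\le R$. Let $F=F_\sigma$ for $\|x\|\le R$ and $F=G$ elsewhere. Then $F$ is $C^1$, and away from $0$ it is $C^\infty$ with bounded Hessian $F''\ge\frac12$.

The steps from $-u^*$ to $y$ are greedy for $F$. Indeed, $G\ge\frac12\|y\|^2$ on the sets over which they minimize, so these sets avoid the ball $\|x\|<\|y\|$. The steps after $y$ are greedy for $F$ because $G\ge R^2/2>F_\sigma(y)$ outside the ball of radius $R$. After concatenating and renumbering, we have a greedy sequence $(x_m)$ for $F$ with $x_0=-u^*$ and $F(x_m)\ge cm^{-\eps}$ for all $m\ge1$.

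\emph{Step 3: uniqueness.} The set $X_0=\{0,x_0,x_1,\dots\}$ is closed. There is a $C^\infty$ function $\varphi\ge0$ that vanishes exactly on $X_0$ and has $\|\varphi''\|\le\frac14$. To obtain it, write the complement of $X_0$ as a countable union of open balls, and add radial bump functions, positive exactly on these balls, with rapidly decreasing coefficients.

The functional $F+\varphi$ is admissible with minimum $0$ at $0$, and $(x_m)$ is greedy for it. Any minimizer of $F+\varphi$ over $x_m+\D$ belongs to $X_0$ and has energy $e_{m+1}$. The energies $e_k$ are positive and strictly decreasing, so this minimizer is $x_{m+1}$. Thus $\E(u)=(F+\varphi)(u-u^*)$ has the required properties. The bound for the norm follows from \eqref{eq:taylor}.
\qed

\section{Conclusions and final remarks}\label{sec:concl}

For the dictionary of powers, the greedy algorithm of \cite{BF} finds a single atom in one step. For every other minimizer, including $t-t^2$, there is no algebraic rate common to all admissible energies. So neither sparsity of the solution nor compactness and analyticity of the dictionary can restore the rate $O(m^{-1})$, or any weaker fixed power.

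For $u^*\in\spn\D$, Proposition~\ref{prop:upper} shows that Theorem~\ref{th:main} cannot be strengthened in two respects. The ratio $L/\alpha$ must tend to infinity as $\eps\to0$, so no single energy works for every $\eps$. Also, when $\eps<1/6$, the smoothness of $\E$ cannot extend to the one remaining point $u^*$. In particular, our lower bound does not apply to least-squares approximation by powers.

The proof of Proposition~\ref{prop:key} uses a compactness argument, so it gives no explicit upper bound for $L/\alpha$ in terms of $\eps$. We do not know the best exponent for \eqref{eq:alfa} at a given value of $L/\alpha$.

\appendix

\section{Proof of Proposition~\ref{prop:key} and Proposition~\ref{prop:entry}}\label{app}

\subsubsection*{Proof of Proposition~\ref{prop:key}}
We regard $\ell_2=H^2_\R$ as a subset of $L^2(\T)$, with normalized measure. All Laurent series below have real coefficients. Let $n$ be the integer with $q^{n+1}<\lambda\le q^n$. Choosing $\lambda_0$ small amounts to taking $n$ large in terms of $N$ and $M$.

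\emph{Step 1: a frequency cut-off.} Fix a $C^\infty$ function $\phi:\R\to[0,1]$, supported in $[\frac13,3]$ and equal to $1$ on $[\frac12,2]$. We use the de la Vall\'ee Poussin type operator
$$
\Phi\Big(\sum_kf_k\zeta^k\Big)=\sum_k\phi(k/n)f_k\zeta^k .
$$
It is a self-adjoint contraction of $L^2(\T)$ whose values are polynomials. On every circle centred at $0$, it acts as convolution with $K_n(\theta)=\sum_k\phi(k/n)e^{ik\theta}$. Summation by parts twice gives $|K_n(\theta)|\le C\min\{n,(n\theta^2)^{-1}\}$ for $|\theta|\le\pi$. Splitting the integral at $|\theta|=1/N$, we find an absolute constant $C_0$ such that
$$
\frac1{2\pi}\int_{-\pi}^\pi|K_n(\theta)|e^{N|\theta|}\,d\theta\le C_0
$$
for $n$ large in terms of $N$. The functions $\log W_0$ and $\log W_1$ are $N$-Lipschitz, and therefore
\begin{equation}\label{eq:conv}
|K_n|*W_{s'}\le C_0W_{s'}\qquad(s'=0,1).
\end{equation}

Put $\widetilde p=\Phi p$. For $k\ge1$, the $k$th Fourier coefficient of $\re p(qe^{i\theta})$ is $p_kq^k/2$. So \eqref{eq:eval} and \eqref{eq:conv} give
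\begin{equation}\label{eq:inner}
|\widetilde p(qe^{i\theta})|\le2C_0\lambda W_s(\theta).
\end{equation}
Since $e^{-N}\le W_s\le e^N$, the hypotheses also imply $|p_k|\le2e^Nq^{n-k}$ and $|v_k|\le Me^Nq^{k-n-1}$. Using the first bound for $k<n/2$ and the second for $k>2n$, we get $|\langle p-\widetilde p,v\rangle|\le CMe^Nq^{n/2}$. Thus, for large $n$,
\begin{equation}\label{eq:pair}
\langle\widetilde p,v\rangle\ge\tfrac15 .
\end{equation}

\emph{Step 2: the vector $h$.} Define
$$
\chi(\zeta)=\exp\Big(\omega N\Big((1-2s)\frac{\zeta+\zeta^{-1}}2-1\Big)\Big),\qquad h=\Phi(\chi\widetilde p).
$$
On the unit circle, $0<\chi\le1$. Hence $\|h\|\le2$ and
\begin{equation}\label{eq:positive}
\langle p,h\rangle=\int_\T\chi\,|\widetilde p|^2 .
\end{equation}
On the circle of radius $q$, the definition of $\omega$ gives
$$
|\chi(qe^{i\theta})|=e^{-\omega N}\,\frac{W_{1-s}(\theta)}{W_s(\theta)} .
$$
By \eqref{eq:inner} and \eqref{eq:conv}, $[h]_{1-s}\le2C_0^2e^{-\omega N}\lambda$. This is at most $e^{-\omega N/2}\lambda$ when $N$ is large.

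It remains to bound \eqref{eq:positive} from below. The function $\chi$ is concentrated near one point of $\T$, so we must show that $\widetilde p$ has some mass near that point, uniformly in $N$.

\emph{Step 3: a compact family independent of $N$.} Put
$$
\Theta(\zeta)=\exp\Big(sN\,\frac{\zeta^{-1}-\zeta}{q^{-1}-q}\Big)=\sum_{j\in\mathbb Z}\Theta_j\zeta^j,\qquad f=\frac{\widetilde p}{\zeta^n\Theta}=\sum_{k\in\mathbb Z}f_k\zeta^k .
$$
We have $|\Theta|=1$ on $\T$ and $|\Theta(qe^{i\theta})|=W_s(\theta)$. Thus $|f|=|\widetilde p|$ on $\T$, and $|f|\le2C_0$ on the circle of radius $q$ by \eqref{eq:inner}. It follows that
\begin{equation}\label{eq:F1}
\|f\|_{L^2(\T)}\le2,\qquad|f_k|\le2C_0q^{|k|}\quad(k<0).
\end{equation}
The functions $\zeta^{n+k}\Theta$, $k\in\mathbb Z$, form an orthonormal basis of $L^2(\T)$. With $\widehat v_k=\langle\zeta^{n+k}\Theta,v\rangle$, we have
$$
\sum_k\widehat v_k^{\,2}\le4,\qquad\langle\widetilde p,v\rangle=\sum_kf_k\widehat v_k .
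$$
Take $n$ so large that $\sum_{j<-n}|\Theta_j|q^j\le e^{-N}$. For $k\ge0$ and $\xi=qe^{i\theta}$,
$$
|\langle\zeta^{n+k}\Theta,g_\theta\rangle|=\Big|\re\Big(\xi^{n+k}\sum_{j\ge-n-k}\Theta_j\xi^j\Big)\Big|\le2q^{n+k}W_s(\theta).
$$
So $|\widehat v_k|\le2q^{n+k}M/\lambda\le2Mq^{k-1}$ for $k\ge0$. Together with \eqref{eq:F1}, this gives
$$
|f_k\widehat v_k|\le4\max\{C_0,M/q\}\,q^{|k|}\qquad(k\in\mathbb Z).
$$
By \eqref{eq:pair}, there is $J$, depending only on $M$ and $q$, with $\sum_{|k|\le J}f_k\widehat v_k\ge\frac16$. Hence
\begin{equation}\label{eq:F2}
\sum_{|k|\le J}|f_k|^2\ge\frac1{144}.
\end{equation}
Let $\mathcal F$ be the set of all functions in $L^2(\T)$ that satisfy \eqref{eq:F1} and \eqref{eq:F2}. It is weakly compact and depends only on $M$ and $q$.

\emph{Step 4: unique continuation.} The Laurent series of any $f\in\mathcal F$ defines a non-zero holomorphic function in $q<|\zeta|<1$, and $f(r\,\cdot)\to f$ in $L^2(\T)$ as $r\to1$. Such a function cannot vanish almost everywhere on an arc of $\T$. Otherwise its extension by zero across the arc would satisfy the Cauchy--Riemann equations in the sense of distributions. It would then be holomorphic, and hence identically zero.

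Let $I_s$ be the arc on which $1-(1-2s)\cos\theta\le\gamma/2$. The functional $f\mapsto\int_{I_s}|f|^2$ is weakly lower semicontinuous and positive on $\mathcal F$. So it is bounded below on $\mathcal F$, for both values of $s$, by a constant $c=c(M,\gamma,q)>0$. Since $\chi\ge e^{-\gamma N/2}$ on $I_s$, \eqref{eq:positive} gives
$$
\langle p,h\rangle\ge ce^{-\gamma N/2}\ge e^{-\gamma N}
$$
for $N$ large in terms of $M$, $\gamma$ and $q$.
\qed

\subsubsection*{Proof of Proposition~\ref{prop:entry}}
Let $\mathcal A$ be the space of sums $\sum_jc_jg_{\theta_j}$ with distinct $\theta_j\in[0,\pi]$ and $\sum_j|c_j|<\infty$. A finite measure on $[0,\pi]$ is determined by its cosine coefficients. So, for $x\in\mathcal A$, the coefficient $c_\theta(x)$ of $g_\theta$ is well defined. The idea is to keep the algorithm from ever selecting one of the atoms that it needs. This rules out geometric convergence.

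\emph{Step 1: the initial functional.} We distinguish three cases.
\begin{enumerate}
\item[(i)] $x_0\notin\mathcal A$.
\item[(ii)] $x_0\in\mathcal A$ and $c_{\theta_*}(x_0)=c_*\ne0$ for some $\theta_*\in(0,\pi)$.
\item[(iii)] $x_0=cg_0+c'g_\pi$ with $cc'\neq0$.
\end{enumerate}
In cases (i) and (ii), put $G_0(x)=\frac12\|x\|^2$.

In case (iii), let $P$ be the orthogonal projection onto $(x_0+g_{\pi/2})^\perp$. It is injective on $\spn\{g_0,g_\pi\}$, so there is $a>0$ with $\|Px\|\ge2a$ on the lines $x_0+\R g_0$ and $x_0+\R g_\pi$. Put $G_0(x)=\frac12\|x\|^2+\Psi(\|Px\|)$. Here $\Psi$ is a convex $C^\infty$ function with bounded second derivative that vanishes on $[0,a]$ and satisfies $\Psi(2a)>\frac12\|x_0+g_{\pi/2}\|^2$. A greedy step for $G_0$ cannot end on either line. It therefore gives a point $x_1\in\mathcal A\setminus\D$ with $c_{\theta_*}(x_1)=c_*\ne0$ for some $\theta_*\in(0,\pi)$. We put $G_1=G_0$.

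In all cases, $G_0=\frac12\|\cdot\|^2$ near $0$ and $1\le G_0''\le L_0-\frac12$ for some $L_0$.

\emph{Step 2: avoiding one atom.} We construct non-zero points $x_m$ and $C^\infty$ functionals $G_{m+1}=G_m+\varphi_m$ such that $x_0,\dots,x_m$ is greedy for $G_k$ whenever $k\ge m$, with energies $e_0,\dots,e_m$ independent of $k$, and
\begin{equation}\label{eq:bumps}
\|\varphi_m''\|\le2^{-m-2},\qquad\varphi_m(x)=0\ \text{ if }\|x\|^2\le e_{m+1}/L_0 .
\end{equation}
In particular, $\frac12\le G_m''\le L_0$, and $G_m$ has its minimum $0$ at $0$. In case (i) we take $\varphi_m=0$ and any greedy sequence; it stays outside $\mathcal A$.

In cases (ii) and (iii), suppose that $x_m\in\mathcal A\setminus\D$ and $c_{\theta_*}(x_m)=c_*$. Let $Y$ be the union of the line $x_m+\R g_{\theta_*}$ and the point $c_*g_{\theta_*}$, which is not on that line. Every point of $(x_m+\D)\setminus Y$ again lies in $\mathcal A\setminus\D$ and has the coefficient $c_*$ at $\theta_*$. We will arrange that $x_{m+1}\notin Y$.

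Let $y$ minimize $G_m$ over $x_m+\D$, so that $0<G_m(y)<e_m$. If $y\notin Y$, put $\varphi_m=0$ and $x_{m+1}=y$. Otherwise put
$$
\varphi_m(x)=t\,\vartheta(x)\langle w,x-y\rangle,
$$
where $t>0$ is small and $\vartheta$ is a smooth radial bump function equal to $1$ near $y$. Its support is a small ball around $y$ contained in $\{\frac12G_m(y)<G_m<e_m\}$. We choose $w$ and the ball as follows.
\begin{itemize}
\item If $y=x_m+cg_{\theta_*}$, then $c\ne0$. The derivative $\partial_\theta g_{\theta_*}$ is not a multiple of $g_{\theta_*}$, as the first two coordinates show. We take $w$ orthogonal to $g_{\theta_*}$ but not to this derivative, and a ball that avoids $c_*g_{\theta_*}$.
\item If $y=c_*g_{\theta_*}$, we take $w=y-x_m$ and a ball that avoids the line.
\end{itemize}
In both cases $\varphi_m$ vanishes on $Y$. Also, $y$ is an interior point of a smooth curve in $x_m+\D$, namely $\theta\mapsto x_m+cg_\theta$ or $r\mapsto x_m+rw$. Along this curve, the derivative of $G_m$ at $y$ is zero and that of $\varphi_m$ is not. Hence the minimum of $G_{m+1}$ over $x_m+\D$ is smaller than $G_m(y)$, and a minimizer $x_{m+1}$ cannot lie in $Y$.

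The earlier steps are unaffected, because $\varphi_m$ is supported in $\{G_m<e_m\}$. On its support we have $L_0\|x\|^2\ge2G_m(x)>G_m(y)\ge e_{m+1}$, so \eqref{eq:bumps} holds for small $t$.

\emph{Step 3: a small step.} Suppose that $\inf_m\delta_m>0$. Then $e_m$ decays geometrically, so $x_m\to0$ and $\sum_m\|z_m\|<\infty$ by Lemma~\ref{lem:basic}(a). Hence $x_1=-\sum_{m\ge1}z_m\in\mathcal A$. This is impossible in case (i). In the other cases it gives $c_{\theta_*}(x_1)=0$, which is also a contradiction. So we can choose $k$ with $\delta_k$ as small as we wish, and in particular with $e_{k+1}\ge e_k/2$.

Put $G=G_{k+1}$, keep $x_0,\dots,x_{k+1}$, and continue greedily for $G$. By \eqref{eq:bumps}, $G=\frac12\|\cdot\|^2$ on the ball of radius $R=c\sqrt{e_k}$, where $c\in(0,1)$ depends only on $G_0$, $L_0$ and $x_0$. Let $l>k$ be the first index with $e_l<R^2/2$. Then $\|x_l\|<R$. By Lemma~\ref{lem:basic}(d),
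$$
\max\{d_{l-1},d_l\}\le\frac{6\sqrt{2L_0}}{c^2\log(1/\delta_k)}\,R^2 .
$$
If $\delta_k$ is small enough, it follows that $e_l\ge R^2/4>0$ and $\delta_l\le\delta_*$.
\qed

\end{document}
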